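\documentclass[a4paper,10pt,fleqn]{article}

\usepackage{amsfonts}
\usepackage{amssymb}
\usepackage{amsmath}

\newcommand{\R}{\mathbb R}
\newcommand{\N}{\mathbb N}
\newcommand{\dv}{\operatorname{div}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\ev}{\mathbf e}
\newcommand{\im}{\mathrm i}

\newenvironment{proof}{\noindent {\it Proof.}} {\hspace*{\fill}$\Box$\\}

\newtheorem{proposition}{Proposition}[section]
\newtheorem{theorem}[proposition]{Theorem}
\newtheorem{corollary}[proposition]{Corollary}
\newtheorem{example}[proposition]{Example}

\begin{document}

\title{The Sharp H\"older Threshold for Parameter Identification
in a Variational Inequality of Second Kind}
\author{Claude}
\date{Autonomous unpublished manuscript}

\maketitle

\begin{abstract}
This paper asks whether a single state determines the ellipticity parameter and
the friction parameter in the scalar Tresca friction problem on a Lipschitz
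domain of dimension $d\ge3$. We compare two ellipticity parameters with H\"older
exponents $\alpha_1$ and $\alpha_2$. If $\alpha_1+\alpha_2>1/2$ and the states
coincide, then the ellipticity parameters agree almost everywhere outside the
critical set of the state, and the friction parameters agree on the slip set.
If $\alpha_1+\alpha_2<1/2$, this fails for every nonzero smooth load,
arbitrarily close to every smooth ellipticity parameter. The case of equality is
left open. Thus the critical exponent is $1/4$ for identifiability within a
H\"older class, and $1/2$ for identifiability among all bounded measurable
parameters. The linear Dirichlet problem is included as a special case. Both
directions rest on changes of variables between fluxes of $C^\alpha$ parameters
and vector fields with about twice this regularity.
\end{abstract}

\begin{quote}
2020 Mathematics Subject Classification: 35R30, 49J40, 49N45, 35Q49
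\\
Keywords and phrases: Identifiability, ellipticity parameter, friction
parameter, harmonic coordinates, renormalized solution, convex integration,
output least squares
\end{quote}

\section{Introduction} \label{sec:1}

This paper takes up the inverse problem for variational inequalities of the
second kind that was posed by Gwinner \cite{Gwi18,Gwi20}. The {\it direct}
problem is the scalar model of Tresca friction on a bounded Lipschitz domain
$\Omega\subset\R^d$. Let $V$ consist of the functions in $H^1(\Omega)$ that
vanish on the boundary outside a contact part $\Gamma_C$. For a load $g$, an
ellipticity parameter $e>0$ and a friction parameter $f\ge0$, the state
$u\in V$ solves the variational inequality (VI)
\begin{equation} \label{VI}
\int_\Omega e\,\nabla u\cdot\nabla(v-u)+\int_{\Gamma_C}f\,(|v|-|u|)
\ \ge\ \int_\Omega g\,(v-u)\qquad\forall v\in V .
\end{equation}
In the {\it inverse} problem one knows $g$ and $u$ and looks for $e$ and $f$.

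Gwinner treats this problem by output least squares. He obtains minimizers,
their approximation by smoothed problems, and optimality conditions for the
latter. Whether a minimizer says anything about the true parameters depends on
{\it identifiability}: can two different pairs $(e,f)$ have the same state?
Our aim is to find out exactly how much H\"older regularity this requires in
dimension $d\ge3$. Let $e_1,e_2$ have H\"older exponents
$\alpha_1,\alpha_2\in[0,1)$, where exponent $0$ means bounded and measurable.
We prove the following.

\begin{itemize}
\item[(A)] Let $\alpha_1+\alpha_2>1/2$, $g\in L^2(\Omega)$ and
$f_1,f_2\in L^\infty(\Gamma_C)$. If $(e_1,f_1)$ and $(e_2,f_2)$ have the same
state $u$, then $e_1=e_2$ a.e.\ on $\{\nabla u\neq0\}$ and $f_1=f_2$ a.e.\ on
the slip set $\Gamma_C\cap\{u\ne0\}$. In particular $e_1=e_2$ if $g\ne0$ a.e.
(Theorem \ref{unique}).
\item[(B)] Let $\alpha_1+\alpha_2<1/2$. Then (A) fails for every domain and
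every smooth load $g\not\equiv0$, with $e_1,e_2$ as close as we wish to a given
smooth parameter. Near a smooth nondegenerate slip point the friction parameter
is not identifiable either (Theorem \ref{nonunique}).
\end{itemize}

So parameters of class $C^\alpha$ are identifiable for $\alpha>1/4$ and are not
identifiable for $\alpha<1/4$.

The choice $\Gamma_C=\emptyset$ is allowed. It gives the classical problem of
recovering a diffusion coefficient from one solution, see \cite{Ric81,Ale86}.
The closest earlier work concerns this case. Bonito, Cohen, DeVore, Petrova and
Welper \cite{BCDPW} prove uniqueness and stability for strictly positive loads
and VMO coefficients in $H^s$, $s>1/2$, on $C^1$ domains. In the H\"older scale
this covers $\alpha>1/2$, and they point out that identifiability of rough
coefficients is unclear. Bachmayr and Nguyen \cite{BacNgu} admit loads of
changing sign and H\"older coefficients of bounded variation. For a regularized
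Tresca law, the friction parameter alone is recovered in a finite dimensional
space in \cite{BKOR}. Rough scalar coefficients have recently been studied for
other questions as well: see \cite{OAI} for nonuniqueness from boundary data in
$L^\infty$, and \cite{UC} for unique continuation at the exponent $1/2$.

Let us explain the exponent. If two parameters have the same state, their
quotient solves a transport equation along the flux $e_1\nabla u$. For a vector
field in $C^\beta$ and a solution in $C^\gamma$, such an equation obeys the
chain rule when $\beta+2\gamma>1$. This is the Obukhov--Corrsin condition, see
\cite{CET,DEIJ}. The flux of a $C^\alpha$ parameter is in general no better than
$C^\alpha$, which suggests the threshold $1/3$. However, we show that in the
harmonic coordinates of the {\it reciprocal} parameter $1/e_1$ the flux has
regularity $2\alpha$. Conversely, we show that every small local perturbation of
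class $C^\beta$, $\beta>2\alpha$, of a smooth nonvanishing flux becomes the flux
of a $C^\alpha$ parameter after a change of variables. Hence the true condition
is $2\alpha_1+2\alpha_2>1$.

The converse is proved by an iteration in the manner of Nash \cite{Nash}, see
also \cite{CDS}. The same factor two occurs in K\"all\'en's theorem on isometric
embeddings \cite{Kal}. Without a change of variables, smooth fluxes are
restricted by the Frobenius condition, see \cite{BriMil}.

The plan of the paper is the following. Section 2 fixes the setting. Section 3
proves (A) and section 4 proves (B). Section 5 draws the consequence for the
least squares method, and section 6 lists some open questions.

\section{The variational inequality and a framework for identifiability}
\label{sec:2}

Throughout, $d\ge3$ and $\Omega\subset\R^d$ is a bounded Lipschitz domain with
outward unit normal $n$. Let $\Gamma_D\subset\partial\Omega$ be closed and of
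positive surface measure, and let $\Gamma_C=\partial\Omega\setminus\Gamma_D$.
The space $V$ is the closure in $H^1(\Omega)$ of the Lipschitz functions that
vanish near $\Gamma_D$. Let $g\in L^2(\Omega)$. We write
\[
E^\alpha=\{e\in C^\alpha(\overline\Omega):\ \inf e>0\}\quad(0<\alpha<1),\qquad
E^0=\{e\in L^\infty(\Omega):\ \operatorname{ess\,inf}e>0\},
\]
and $\|\cdot\|_{C^0}$ stands for the $L^\infty$ norm.

For $e\in E^0$ and $f\in L^\infty_+(\Gamma_C)$ the VI (\ref{VI}) has a unique
solution $u={\cal S}(e,f)$. By the standard multiplier rule \cite{Glo}, a
function $u\in V$ is this solution if and only if there is
$\tau\in L^\infty(\Gamma_C)$ with
\begin{equation} \label{mult}
\int_\Omega e\nabla u\cdot\nabla v+\int_{\Gamma_C}\tau v=\int_\Omega gv
\quad\forall v\in V,\qquad |\tau|\le f,\qquad \tau u=f|u| .
\end{equation}
Clearly (\ref{mult}) persists if $e$ is changed on $\{\nabla u=0\}$ or $f$ is
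increased on $\{u=0\}$. So for two pairs with a common state $u$, the strongest
general conclusion is
\begin{equation} \label{ident}
e_1=e_2\ \mbox{ a.e.\ on }\{\nabla u\ne0\},\qquad
f_1=f_2\ \mbox{ a.e.\ on }\Gamma_C\cap\{u\ne0\}.
\end{equation}

For a $C^1$ diffeomorphism $\Phi$ with positive Jacobian and a vector field $X$,
the push-forward and the Piola transform are
\[
\Phi_*X=(D\Phi\,X)\circ\Phi^{-1},\qquad
\Phi_\sharp X=\frac{D\Phi\,X}{\det D\Phi}\circ\Phi^{-1}.
\]
If $X$ and $\dv X$ are locally integrable, testing with $C^1$ functions gives
\begin{equation} \label{piola}
\dv\Phi_\sharp X=\frac{\dv X}{\det D\Phi}\circ\Phi^{-1}.
\end{equation}
Finally, $[h]_j$ is the supremum of the partial derivatives of $h$ of order
$j\ge0$, and $\ev_1,\dots,\ev_d$ are the coordinate vectors.

\section{Identifiability above the threshold} \label{sec:3}

\subsection{Doubling the regularity of the flux}

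Let $e$ be positive and of class $C^\alpha$, $0<\alpha<1$, near a point $x_0$.
On a small ball $B$ around $x_0$ we solve, for $i=1,\dots,d$,
\[
\dv(e\nabla F_i)=0,\qquad \dv(e^{-1}\nabla H_i)=0,\qquad
F_i=H_i=x_i\ \mbox{ on }\partial B .
\]
By the Schauder estimates \cite[Section 8.11]{GT}, $F$ and $H$ are of class
$C^{1,\alpha}$, and $DF$, $DH$ are uniformly close to the identity matrix if $B$
is small. Thus $F$ and $H$ are diffeomorphisms.

\begin{proposition} \label{double}
The matrix field
\[
M=\frac{e}{\det DH}\,DH\,DF^T
\]
is locally of class $C^{2\alpha}$ in $B$ if $\alpha<1/2$, and locally Lipschitz
if $\alpha>1/2$.
\end{proposition}

\begin{proof}
Fix a ball $B_r(z)\subset B$. In this proof $O(r^{2\alpha})$ denotes a function
whose quadratic mean over $B_r(z)$ is at most $Cr^{2\alpha}$, with $C$
independent of $z$ and $r$. Put $b=e/e(z)-1$, $A=DH(z)$ and $P=DF(z)$. Then $b$,
$DH-A$ and $DF-P$ are bounded by $Cr^\alpha$ on $B_r(z)$, and there
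\begin{align*}
\Delta F_i&=-\dv\big(b\,\nabla F_i(z)\big)+\dv O(r^{2\alpha}),\\
\Delta H_i&=\phantom{-}\dv\big(b\,\nabla H_i(z)\big)+\dv O(r^{2\alpha}).
\end{align*}
Let $\phi\in H^2(B_r(z))$ solve $\Delta\phi=b$. Then $S=D^2\phi$ is symmetric,
$\tr S=b$, and $\Delta(p\cdot\nabla\phi)=\dv(bp)$ for every constant vector $p$.
We solve for the remainders in $H^1_0(B_r(z))$ and obtain
\begin{equation} \label{DFDH}
DF-P=-PS+h_1+O(r^{2\alpha}),\qquad DH-A=AS+h_2+O(r^{2\alpha}),
\end{equation}
where $h_1,h_2$ have harmonic entries. On the other hand, by Taylor's formula,
\begin{align*}
\frac{\det A}{e(z)}\,M={}&\big(1+b-\tr(A^{-1}(DH-A))\big)AP^T\\
&+(DH-A)P^T+A(DF-P)^T+O(r^{2\alpha}).
\end{align*}
When (\ref{DFDH}) is inserted, the terms containing $b$ or $S$ add up to
\[
(b-\tr S)AP^T+ASP^T-AS^TP^T=0 .
\]
Hence $M$ differs on $B_r(z)$ from a harmonic matrix field by $O(r^{2\alpha})$.

Let $\omega(r)$ be the distance, in quadratic mean over $B_r(z)$, from $M$ to
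the affine matrix fields. The interior estimates for harmonic functions give
\[
\omega(\theta r)\le C\theta^2\omega(r)+C\theta^{-d/2}r^{2\alpha},
\qquad 0<\theta\le1/2 .
\]
Since $2\alpha<2$, iteration with a small fixed $\theta$ yields
$\omega(r)\le Cr^{2\alpha}$, locally uniformly in $z$. By Campanato's theorem
\cite{Cam}, $M$ is locally in $C^{2\alpha}$ if $2\alpha<1$ and in
$C^{1,2\alpha-1}$ if $2\alpha>1$.
\end{proof}

We pass to arbitrary solutions by means of the known fact that they have second
derivatives in the coordinates $F$, compare \cite{OwhZha}.

\begin{corollary} \label{flux}
Let $u\in H^1(B)$ and $-\dv(e\nabla u)=g\in L^2(B)$.
\begin{enumerate}
\item We have $\nabla u=DF^TZ$ with $Z\in H^1_{\rm loc}(B,\R^d)$, and $g=0$
a.e.\ on $\{\nabla u=0\}$.
\item Let $W=H_\sharp(e\nabla u)$. If $\alpha>1/2$, then $W\in H^1_{\rm loc}$.
If $\alpha<1/2$, then $\|W(\cdot+h)-W\|_{L^1(K)}\le C_K|h|^{2\alpha}$ for
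compact $K\subset H(B)$ and small $|h|$.
\end{enumerate}
\end{corollary}

\begin{proof}
By (\ref{piola}), $\tilde u=u\circ F^{-1}$ solves
$-\dv(Q\nabla\tilde u)=\tilde g$, where
\[
Q=\frac{e\,DF\,DF^T}{\det DF}\circ F^{-1},\qquad
\tilde g=\frac{g}{\det DF}\circ F^{-1}.
\]
The matrix $Q$ is continuous, symmetric and positive definite. Its columns are
divergence free, because the coordinate functions solve the homogeneous
equation. So $\dv(QY)=Q:DY$ for all vector fields $Y\in H^1$.

Let $\eta$ be a cutoff function supported in a ball $B'\subset\subset F(B)$.
Then
\[
h:=\dv(Q\nabla(\eta\tilde u))
=-\eta\tilde g+Q\nabla\tilde u\cdot\nabla\eta+Q:D(\tilde u\nabla\eta)\in L^2 .
\]
By \cite[Theorem 9.15]{GT} there is $z\in H^2(B')\cap H^1_0(B')$ with
$Q:D^2z=h$. It also solves $\dv(Q\nabla z)=h$, so $z=\eta\tilde u$. Thus
$\tilde u\in H^2_{\rm loc}$ and $Q:D^2\tilde u=-\tilde g$. Since
$D^2\tilde u=0$ a.e.\ on $\{\nabla\tilde u=0\}$, part 1 follows with
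$Z=(\nabla\tilde u)\circ F$. Part 2 follows from $W=(MZ)\circ H^{-1}$ and
Proposition \ref{double}.
\end{proof}

\subsection{A chain rule for the modulus function}

\begin{proposition} \label{chain}
Let $e_i\in E^{\alpha_i}$ with $\alpha_1+\alpha_2>1/2$. Let $u\in H^1(\Omega)$
satisfy $-\dv(e_i\nabla u)=g$ in $\Omega$ for $i=1,2$. Then
\[
\dv\big(|e_1-e_2|\,\nabla u\big)=0\quad\mbox{in }\Omega .
\]
\end{proposition}

\begin{proof}
We may assume $\alpha_1\ge\alpha_2$ and, after lowering the exponents slightly,
$\alpha_1\ne1/2$. The claim is local. Take $H$ and $W$ as above for $e=e_1$ and
put $w=(e_2/e_1-1)\circ H^{-1}$. By (\ref{piola}) we have $\dv(wW)=0$ and
$\dv W\in L^2$, and it suffices to show $\dv(|w|W)=0$.

We first prove that for every $\phi\in C^2(\R)$
\begin{equation} \label{renorm}
\dv(\phi(w)W)=\hat\phi(w)\dv W,\qquad\mbox{where }
\hat\phi(s)=\phi(s)-s\phi'(s).
\end{equation}
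A subscript $\ell$ denotes mollification at length $\ell$.

Let $\alpha_1>1/2$. Then $W\in H^1_{\rm loc}$ and $w\in L^\infty$, so the
commutator lemma of DiPerna and Lions \cite[Lemma II.1]{DL} gives
$\dv(w_\ell W)\to\dv(wW)=0$ in $L^1_{\rm loc}$. Now (\ref{renorm}) follows from
\[
\dv(\phi(w_\ell)W)=\phi'(w_\ell)\dv(w_\ell W)+\hat\phi(w_\ell)\dv W .
\]

Let $\alpha_1<1/2$. Then $\alpha_2>0$ and $w\in C^{\alpha_2}$, and we argue as
in \cite{CET}. The commutator $R_\ell=w_\ell W_\ell-(wW)_\ell$ is an average of
products of an increment of $w$ and an increment of $W$ over distances at most
$2\ell$. Hence, locally,
\[
\|R_\ell\|_{L^1}\le C\ell^{2\alpha_1+\alpha_2},\qquad
|\nabla w_\ell|\le C\ell^{\alpha_2-1}.
\]
Moreover
\[
\dv(\phi(w_\ell)W_\ell)=\dv(\phi'(w_\ell)R_\ell)
-\phi''(w_\ell)\nabla w_\ell\cdot R_\ell+\hat\phi(w_\ell)\dv W_\ell .
\]
Since $2\alpha_1+2\alpha_2>1$, the first two terms on the right tend to zero as
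distributions, and (\ref{renorm}) follows again.

Finally we smooth the modulus function by $\phi(s)=\sqrt{s^2+\varepsilon^2}$.
Then $0\le\hat\phi\le\varepsilon$, and $\varepsilon\to0$ in (\ref{renorm}) gives
the claim.
\end{proof}

\subsection{The friction boundary and the identifiability theorem}

We use the following result on the Neumann problem, see \cite{MitTay,KenShe}.

\begin{itemize}
\item[(N)] Let $G\subset\R^d$, $d\ge3$, be a bounded Lipschitz domain with
connected boundary, and let $e$ be positive and H\"older continuous on
$\overline G$. Let $z\in H^1(G)$ be a weak solution of $\dv(e\nabla z)=0$ with
conormal derivative $h\in L^2(\partial G)$. Then the nontangential maximal
function of $\nabla z$ lies in $L^2(\partial G)$, and at almost every
$x\in\partial G$ the function $e\nabla z\cdot n(x)$ has the nontangential limit
$h(x)$.
\end{itemize}

Near a point $x_0\in\Gamma_C$ we choose Cartesian coordinates $x=(x',x_d)$ in
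which $\Omega$ is given by $x_d>\psi(x')$ with $\psi$ Lipschitz.

\begin{proposition} \label{trace}
Let $e\in E^\alpha$ with $\alpha>0$, and let $u,\tau$ satisfy (\ref{mult}). Then
as $s\downarrow0$ the functions $x\mapsto\nabla u(x+s\ev_d)\cdot n(x)$ converge
to $-\tau/e$ in $L^2$ of a neighborhood of $x_0$ in $\Gamma_C$.
\end{proposition}

\begin{proof}
Extend $e$ as a positive H\"older function, and $g$ by zero, to a ball
containing $\overline\Omega$. Let $u'$ be an $H^1$ solution of
$-\dv(e\nabla u')=g$ in this ball. By Corollary \ref{flux}, $\nabla u'$ is near
$x_0$ a continuous matrix times an $H^1$ field. So its traces on the graphs
$x_d=\psi(x')+s$ depend continuously on $s$ in $L^2$. We multiply test functions
by
\begin{equation} \label{chis}
\chi_s(x)=\min\{1,(x_d-\psi(x'))/s\}
\end{equation}
and let $s\downarrow0$. This shows that near $x_0$ the weak conormal derivative
of $u'|_\Omega$ is the trace of $e\nabla u'\cdot n$.

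Thus $z=u-u'$ solves the homogeneous equation, and its conormal derivative near
$x_0$ is $-\tau-e\nabla u'\cdot n\in L^2$. By the coarea formula, for almost
every small $r$ the conormal derivative of $z$ is square integrable on the whole
boundary of the Lipschitz domain
\[
G=\{x:\ |x'-x_0'|<r,\ 0<x_d-\psi(x')<r\}.
\]
The claim follows from (N) and dominated convergence.
\end{proof}

\begin{theorem} \label{unique}
Let $\alpha_1,\alpha_2\in[0,1)$ with $\alpha_1+\alpha_2>1/2$. Let
$e_i\in E^{\alpha_i}$ and $f_i\in L^\infty_+(\Gamma_C)$ for $i=1,2$, and suppose
${\cal S}(e_1,f_1)={\cal S}(e_2,f_2)=u$. Then (\ref{ident}) holds. In particular
$e_1=e_2$ a.e.\ on $\{g\ne0\}$.
\end{theorem}

\begin{proof}
We may assume $\alpha_1>0$. Let $\tau_1,\tau_2$ be the multipliers in
(\ref{mult}). By Proposition \ref{chain}, the $L^2$ field
$J=|e_1-e_2|\nabla u$ is divergence free.

{\it Step 1: If $\zeta\in H^1(\Omega)$ vanishes near $\Gamma_D$ and
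$\zeta\tau_1\ge0$ on $\Gamma_C$, then $\int_\Omega J\cdot\nabla\zeta\le0$}

We use a nonnegative partition of unity. Pieces with compact support in $\Omega$
contribute zero, so we may assume that $\zeta$ is supported near a point
$x_0\in\Gamma_C$. With $\chi_s$ from (\ref{chis}) we have
$\chi_s\zeta\in H^1_0(\Omega)$. Therefore
\begin{align*}
\int_\Omega\chi_s\,J\cdot\nabla\zeta
&=-\int_\Omega\zeta\,J\cdot\nabla\chi_s
=\frac1s\int_0^s\!\int_{\Gamma_C}(\zeta J)(x+t\ev_d)\cdot n(x)\,dS\,dt\\
&\le\frac{\|e_1-e_2\|_{C^0}}{s}\int_0^s\!\int_{\Gamma_C}
\big((\zeta\nabla u)(x+t\ev_d)\cdot n(x)\big)^+dS\,dt .
\end{align*}
By Proposition \ref{trace} and the continuity of the traces of $\zeta$, the last
inner integral tends to $\int_{\Gamma_C}(-\zeta\tau_1/e_1)^+=0$ as
$t\downarrow0$.

{\it Step 2: Conclusion}

Let $v_k\to u$ in $H^1(\Omega)$, where $v_k$ is Lipschitz and vanishes near
$\Gamma_D$. Put
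\[
\zeta_k=\min(u^+,v_k^+)-\min(u^-,v_k^-).
\]
Then $\zeta_k\to u$ in $H^1(\Omega)$. Where $\zeta_k\ne0$, it has the sign of
$u$. Since $\tau_1u\ge0$, Step 1 applies to $\zeta_k$, and in the limit
\[
\int_\Omega|e_1-e_2|\,|\nabla u|^2\le0 .
\]
So $e_1\nabla u=e_2\nabla u$. Now (\ref{mult}) gives $\tau_1=\tau_2$ and hence
$f_1|u|=f_2|u|$ on $\Gamma_C$. This is (\ref{ident}). The last assertion follows
from Corollary \ref{flux}.
\end{proof}

\section{Loss of identifiability below the threshold} \label{sec:4}

In this section we reverse the above argument. We first construct a vector field
whose transport equation lacks uniqueness. Then we turn this field into a flux.

\subsection{A transport equation without uniqueness}

Shear flows have been used to produce nonuniqueness and anomalous dissipation in
\cite{DEIJ,CCS,ElgLis}. The last two papers reach the range $\beta+2\gamma<1$
with H\"older norms that are integrated in time. We need H\"older bounds in space
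and time jointly, and compact support. So we give a direct proof of the
following auxiliary statement. The variables are $(y,t)\in\R^{d-1}\times\R$, and
it is essential here that $d-1\ge2$.

\begin{proposition} \label{transport}
Let $\beta,\gamma>0$ with $\beta+2\gamma<1$. There are
$v\in C^\beta(\R^d,\R^{d-1})$ and $w\in C^\gamma(\R^d)$, both vanishing for large
$|y|$, such that
\begin{equation} \label{TE}
\dv_yv=0,\qquad\partial_tw+\dv_y(wv)=0 .
\end{equation}
Moreover $v=0$ for $t\notin[0,1]$, $w=0$ for $t\le0$, and $w=w_*(y)$ for
$t\ge1$, where $w_*$ is smooth and $w_*\not\equiv0$.
\end{proposition}

\begin{proof}
We use parameters $K\in\N$ and $L\ge9K^2$ that are chosen at the end. The
constants $C$ and $C_0$ depend only on $d$. Put
\[
\lambda_q=L^q,\qquad\theta_q=(C_0/K)^q,\qquad T_q=(9K^2)^{-q}.
\]
Let $(i,j)=(1,2)$ for even $q$ and $(i,j)=(2,1)$ for odd $q$. A {\it task of
level $q$} consists of a time interval of length $T_q$ and two functions
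$w^0,\rho\in C_c^\infty(\R^{d-1})$ with
\begin{equation} \label{task}
[w^0]_1\le\theta_q\lambda_q,\qquad
[\rho]_k\le\theta_q\lambda_q^{k-1}\quad(k=0,1,2).
\end{equation}
It stands for the requirement to pass from $w^0$ to $w^0+\partial_i\rho$ during
this interval. We start with one task of level $0$, given by $[0,1]$, $w^0=0$ and
some $\rho\not\equiv0$ supported in the unit ball. We put $w_*=\partial_1\rho$.
Each task will be replaced by shear flows and tasks of the next level.

{\it Step 1: Splitting the increment}

Consider a task of level $q$ and write $\lambda=\lambda_{q+1}$. Define
\begin{align*}
&h_1(y_j)=\frac{\cos\lambda y_j}{K\lambda_q},\qquad
h_2(y_j)=\frac{\sin\lambda y_j}{K\lambda_q},\qquad h_3=0,\\
&\sigma_1=-L^{-2}h_1'\,\rho,\qquad\sigma_2=-L^{-2}h_2'\,\rho,\qquad
\sigma_3=-\sigma_1-\sigma_2 .
\end{align*}
For $l=1,2,3$ let $\Phi_l^s(y)=y-s\,h_l(y_j)\ev_i$ and
\[
\rho_l=\sigma_l\circ\Phi_l^1,\qquad
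\zeta_l=\partial_j\sigma_l-h_l'\,\partial_i\sigma_l .
\]
The chain rule and $(h_1')^2+(h_2')^2=L^2/K^2$ give the identities
\begin{equation} \label{split}
\partial_j\rho_l=\zeta_l\circ\Phi_l^1,\qquad
\zeta_1+\zeta_2+\zeta_3=K^{-2}\,\partial_i\rho .
\end{equation}
We have $[h_l]_k\le\lambda^k/(K\lambda_q)$, and so
$[\rho\circ\Phi_l^1]_k\le C\theta_q\lambda^k/\lambda_q$ for $k\le2$. Since $h_l$
does not depend on $y_i$, it follows from (\ref{task}) that
\begin{equation} \label{splitest}
\begin{split}
&[\rho_l]_k\le C\frac{\theta_q}K\lambda^{k-1}\quad(k\le2),\qquad
[\zeta_l]_k\le C\frac{\theta_q}K\lambda^k\quad(k\le1),\\
&[\partial_i\zeta_l]_0\le C\frac{\theta_q}K\lambda_q .
\end{split}
\end{equation}

{\it Step 2: Replacing a task}

We add $\zeta_1,\zeta_2,\zeta_3$ to $w^0$ one after the other, and we do this
$K^2$ times. By (\ref{split}) the result is $w^0+\partial_i\rho$. Every partial
sum $z$ equals $w^0+s\,\partial_i\rho$ with $0\le s\le1$, plus at most two of the
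$\zeta_l$. Hence
\begin{equation} \label{partial}
[z-w^0]_0\le C\theta_q,\qquad[\partial_iz]_0\le C\theta_q\lambda_q,\qquad
[z]_1\le C\theta_q\lambda/K .
\end{equation}
For $0\le s\le1$ this implies
\begin{equation} \label{sheared}
[z\circ\Phi_l^s-z]_0\le C\theta_q/K,\qquad
[z\circ\Phi_l^s]_1\le[z]_1+[h_l]_1[\partial_iz]_0\le C\theta_q\lambda/K .
\end{equation}

Divide the time interval into $9K^2$ parts of length $T_{q+1}$. Each of the
$3K^2$ additions $z\to z+\zeta_l$ uses three consecutive parts.
\begin{itemize}
\item On the first part let $w=z\circ\Phi_l^{s(t)}$, where $s$ goes from $0$ to
$1$.
\item The second part becomes a task of level $q+1$ with the data
$z\circ\Phi_l^1$ and $\rho_l$. By (\ref{split}) it ends at
$(z+\zeta_l)\circ\Phi_l^1$.
\item On the third part let $w=(z+\zeta_l)\circ\Phi_l^{s(t)}$, where $s$ goes
from $1$ to $0$.
\end{itemize}
Here $s$ is a rescaled copy of a fixed smooth monotone function that is constant
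near the end points. By (\ref{splitest}) and (\ref{sheared}) the new tasks
satisfy (\ref{task}) if $C_0$ is large enough. This fixes $C_0$.

On the first and third part, (\ref{TE}) holds with $v=s'(t)h_l(y_j)\ev_i$. From
level $q$ to level $q+1$ the supports grow by at most $1/(K\lambda_q)$, so $w$
always vanishes for $|y|\ge3$. Let $\chi\in C_c^\infty(\R^{d-1})$ equal $1$ for
$|y|\le4$, and let $\tilde h_l$ be the primitive of $h_l$ with mean zero. Then we
may use the compactly supported velocity
\[
v=s'(t)\big(\partial_j(\chi\tilde h_l)\,\ev_i-\partial_i(\chi\tilde h_l)\,\ev_j\big)
\]
instead.

{\it Step 3: Passing to the limit}

Let $v_q$ be the sum of the velocities introduced when the tasks of level $q$
are replaced. They have disjoint supports in time. Let $w_q$ be the Lipschitz
function that interpolates linearly in $t$ between $w^0$ and
$w^0+\partial_i\rho$ on each task of level $q$, and that has the values already
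assigned at all other times.

In the following the seminorms refer to $(y,t)$, and $C'$ may depend on $K$ and
$L$ but not on $q$. Note that $1/T_q\le\lambda_q$. During a shear introduced at
level $q$ we have $|\partial_tw|\le C\theta_q/(KT_{q+1})$ by (\ref{partial}).
Together with (\ref{partial}) and (\ref{sheared}) this gives, for $k=0,1$,
\[
[v_q]_k\le C'(9K^2/L)^q\lambda_q^k,\qquad
[w_{q+1}-w_q]_k\le C'\theta_q\lambda_q^k .
\]
By interpolation,
\[
\|v_q\|_{C^\beta}\le C'(9K^2L^{\beta-1})^q,\qquad
\|w_{q+1}-w_q\|_{C^\gamma}\le C'(C_0L^\gamma/K)^q .
\]
Since $2\gamma<1-\beta$, for large $L$ there is $K\in\N$ with $C_0L^\gamma<K$ and
$9K^2<L^{1-\beta}$. Then $v=\sum_qv_q$ converges in $C^\beta$, and $w_q$
converges in $C^\gamma$ to some $w$.

The expression $\partial_tw_q+\dv_y(w_q\sum_{p<q}v_p)$ equals
$\partial_i(\rho/T_q)$ on the tasks of level $q$ and vanishes elsewhere. Since
$|\rho|/T_q\le\theta_q\to0$, we obtain (\ref{TE}) in the limit.
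\end{proof}

\subsection{Turning a vector field into a flux}

The next result is the counterpart of Proposition \ref{double}. The weight $m$
will allow us to keep the load fixed. All balls are centered at $x_0$.

\begin{proposition} \label{realize}
Let $0<2\alpha<\beta<1$. Let $m>0$, $\kappa_0>0$ and $u_0$ be smooth near $x_0$
with $\nabla u_0(x_0)\ne0$, and put $X_0=\kappa_0\nabla u_0$. Let $R>0$ be small
enough, and let $\varepsilon>0$. Then for every vector field $Y$ with support in
$B_{R/2}$ and sufficiently small $C^\beta$ norm there are a $C^{1,\alpha}$
diffeomorphism $\Psi$ of $B_R$ that preserves the measure $m\,dx$, and functions
$u\in C^{1,\alpha}$, $\kappa\in C^\alpha$, such that
\begin{equation} \label{real}
\Psi_*(X_0+Y)=\kappa\nabla u\quad\mbox{in }B_R .
\end{equation}
Moreover $(\Psi,u,\kappa)=({\rm id},u_0,\kappa_0)$ outside $B_{3R/4}$, and
\[
\|\Psi-{\rm id}\|_{C^{1,\alpha}}+\|u-u_0\|_{C^{1,\alpha}}
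+\|\kappa-\kappa_0\|_{C^\alpha}<\varepsilon .
\]
\end{proposition}

\begin{proof}
The proof is an iteration, which we present in five steps.

{\it Step 1: The inductive assumptions}

Fix $\vartheta\in(\alpha,\beta/2)$ and $\vartheta'\in(\vartheta,1/2)$. Then fix
$\sigma\in(0,\vartheta)$ and an integer $N\ge3$ with
\[
\alpha(1+\sigma)<\vartheta,\qquad2\vartheta(1+\sigma)<\beta,\qquad
N\sigma(1/2-\vartheta')\ge2\vartheta .
\]
For a large number $\mu_0$ put
\[
\mu_{q+1}=\mu_q^{1+\sigma},\qquad\delta_q=\mu_q^{-\vartheta},\qquad
r_0=2R/3,\qquad r_{q+1}=r_q+1/\mu_q .
\]
Then $r_q<3R/4$ for all $q$. All constants below are independent of $q$, $\mu_0$
and $Y$, and $O(\cdot)$ refers to the supremum norm.

Assume $\|Y\|_{C^\beta}\le\mu_0^{-\beta}$. Let $Y_0=0$, and for $q\ge1$ let $Y_q$
be the mollification of $Y$ at length $1/\mu_q$. These fields are supported in
$B_{r_0}$ and satisfy $[Y_q-Y]_0\le C\mu_q^{-\beta}$ and
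$[Y_q]_j\le C\mu_q^{j-\beta}$ for $1\le j\le N$.

We construct smooth triples $(\Psi_q,u_q,\kappa_q)$ that equal
$({\rm id},u_0,\kappa_0)$ outside $B_{r_q}$, where $\Psi_q$ is a diffeomorphism
preserving $m\,dx$. With
\[
U_q=(D\Psi_q,\nabla u_q,\kappa_q),\qquad X_q=(\Psi_q)_*(X_0+Y_q),\qquad
{\cal E}_q=X_q-\kappa_q\nabla u_q
\]
we require
\begin{equation} \label{ind}
[U_q-U_0]_0\le\varepsilon_0,\qquad
[U_q]_j\le\delta_q\mu_q^j\quad(1\le j\le N),\qquad
[{\cal E}_q]_0\le\delta_q^2 .
\end{equation}
For $q=0$ this holds with $\Psi_0={\rm id}$ if $\mu_0$ is large.

To fix $R$ and $\varepsilon_0$, we rotate so that $\nabla u_0(x_0)$ is a positive
multiple of $\ev_d$. The vectors
\[
k_l=\ev_l+l\,\ev_d\quad(l<d),\qquad k_d=-\ev_1-\dots-\ev_{d-1}+d\,\ev_d
\]
form a basis in which $\ev_d$ has positive coordinates. Let ${\cal K}$ consist of
the vectors $k_l$, $2k_l$ and $k_l\pm k_{l'}$ with $l\ne l'$. None of them is
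orthogonal to $\ev_d$. We take $R$ and $\varepsilon_0$ small and $\mu_0$ large.
Then (\ref{ind}) keeps $D\Psi_q$ close to the identity matrix, and it keeps
$X_q$, $\nabla u_q$, $\kappa_q$ and their mollifications from Step 2 close to
$X_0(x_0)$, $\nabla u_0(x_0)$, $\kappa_0(x_0)$. This will ensure (\ref{nondeg})
below.

{\it Step 2: Expansion of the new error}

Assume (\ref{ind}) and drop the index $q$. Put
\[
\lambda=\mu^{1+\sigma/2},\qquad\omega=\mu^{-\sigma\vartheta'},\qquad
\nu=\omega\lambda .
\]
Then $\mu\le\nu\le\lambda$, $\delta\mu\ge1$, $\delta\le\omega^2$ and
$(\mu/\nu)^N\le\delta^2$. By the product and chain rules,
$[X]_j+[{\cal E}]_j\le C\delta\mu^j$ for $1\le j\le N$.

Let $p=\nabla u$. A bar denotes mollification at length $1/\nu$ with a fixed
compactly supported kernel whose moments of order $1,\dots,N-1$ vanish. For
$h\in\{X,p,\kappa,{\cal E}\}$ we have on $B_{3R/4}$
\begin{equation} \label{moll}
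\begin{split}
&[h-\bar h]_j\le C[h]_N\,\nu^{j-N}\le C\delta^3\nu^j\quad(j\le2),\\
&[\bar h]_j+[m]_j\le C_j\delta\nu^j\quad(j\ge1),\qquad
[\bar{\cal E}]_j\le C_j\delta^2\nu^j\quad(j\ge0).
\end{split}
\end{equation}
By Step 1 there is $c>0$ with
\begin{equation} \label{nondeg}
\bar\kappa\ge c,\quad\bar X\cdot k_l\ge c,\quad
|\bar X\cdot k|\ge c\ \ (k\in{\cal K}),\quad
\bar p=\sum_l\pi_lk_l\mbox{ with }\pi_l\ge c .
\end{equation}

An {\it amplitude of size $A$} is a scalar or vector function $a$ with support in
$B_{r_{q+1}}$ and $[a]_j\le C_jA\nu^j$ for all $j\ge0$. A {\it wave of size $A$}
is the real part of a sum $\sum_{k\in{\cal K}}a_k\exp(\im\lambda k\cdot x)$ with
complex amplitudes $a_k$ of size $A$.

We look for $Z=(\xi,\varphi,\eta)$ with support in $B_{r_{q+1}}$ and
\begin{equation} \label{Zsize}
\dv(m\xi)=0,\qquad
\lambda[\xi]_j+\lambda[\varphi]_j+[\eta]_j\le C_j\delta\lambda^j\quad(j\ge0).
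\end{equation}
The flow $\Theta_s$ of the vector field $\xi$ then preserves $m\,dx$, and we set
\[
\Psi_{q+1}=\Theta_1\circ\Psi,\qquad u_{q+1}=u+\varphi,\qquad
\kappa_{q+1}=\kappa+\eta .
\]
Rescaling space by $\lambda$ shows that
$[\Theta_s-{\rm id}]_j\le C_j\delta\lambda^{j-1}$ for $0\le s\le1$. Hence
\begin{equation} \label{incr}
[U_{q+1}-U_q]_j\le C\delta\lambda^j\qquad(0\le j\le N).
\end{equation}
Write $\{X,\xi\}=D\xi\,X-DX\,\xi$ for the Lie bracket, so that
$\frac d{ds}(\Theta_s)_*X=(\Theta_s)_*\{X,\xi\}$. By (\ref{Zsize}) the threefold
bracket of $X$ with $\xi$ is $O(\delta^3)$. So Taylor's formula in $s$ and
(\ref{moll}) give
\begin{equation} \label{expand}
(\Theta_1)_*X-\kappa_{q+1}\nabla u_{q+1}
={\cal E}+{\cal L}Z+{\cal Q}(Z)+O(\delta^3),
\end{equation}
where
\[
{\cal L}Z=\{\bar X,\xi\}-\bar\kappa\nabla\varphi-\eta\,\bar p,\qquad
{\cal Q}(Z)=\tfrac12\{\{\bar X,\xi\},\xi\}-\eta\nabla\varphi .
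\]
To satisfy $\dv(m\xi)=0$ we build $\xi$ from vector fields of the form
\[
{\cal D}(A,A')=m^{-1}\sum_j\partial_j\big(m\,(A'_jA-A_jA')\big).
\]

{\it Step 3: Removing a wave}

We claim that for every vector valued wave $W$ of size $\delta^2$ there is
$Z=(\xi,\varphi,0)$ with $\dv(m\xi)=0$ such that $\lambda\xi$ and
$\lambda\varphi$ are waves of size $\delta^2$ and
\begin{equation} \label{remove}
W+{\cal L}Z=O(\delta^2\omega^2).
\end{equation}
It suffices to treat one term $b\exp(\im\lambda k\cdot x)$ and to take real
parts. By (\ref{nondeg}) we can write $-b=(\bar X\cdot k)\,a-\bar\kappa\,s\,k$
with a vector amplitude $a\perp k$ and a scalar amplitude $s$, both of size
$\delta^2$. Put
\[
\xi=-\frac{{\cal D}(a\exp(\im\lambda k\cdot x),k)}{\lambda^2|k|^2},\qquad
\varphi=\frac{s\exp(\im\lambda k\cdot x)}{\im\lambda}.
\]
The terms of ${\cal L}Z$ in which all derivatives fall on the exponential add up
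to $-b\exp(\im\lambda k\cdot x)$. The other terms form a wave of size
$\delta^2\omega$. One more application of the same procedure to this wave gives
(\ref{remove}).

{\it Step 4: The main perturbation}

Let $a_1,\dots,a_d$ be real amplitudes of size $\delta$, to be chosen below. Put
$P=\lambda^{-3}\sum_la_l\sin(\lambda k_l\cdot x)$ and define
$Z_1=(\xi,\varphi,\eta)$ by
\[
\xi={\cal D}(\bar X,\nabla P),\qquad
\varphi=-\bar\kappa^{-1}D^2P(\bar X,\bar X),\qquad
\eta=\bar\kappa\,\bar X\cdot\nabla\Delta P .
\]
Then (\ref{Zsize}) holds. By (\ref{moll}), a term in which some derivative falls
on $\bar X$, $\bar\kappa$ or $m$ gains a factor $\delta$. Up to such terms,
$\xi=\bar X\Delta P-D^2P\,\bar X$.

In ${\cal L}Z_1$ these terms form a wave of size $\delta^2$. In the other terms
the two occurrences of $D^3P(\bar X,\bar X,\cdot)$ cancel, which leaves
\[
(\bar X-\bar\kappa\bar p)\,(\bar X\cdot\nabla\Delta P)=O(\delta^3).
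\]

In ${\cal Q}(Z_1)$ the terms with a derivative on $\bar X$, $\bar\kappa$ or $m$
are $O(\delta^3)$. The other terms are products $\partial^IP\,\partial^JP$ with
multi-indices $|I|+|J|=6$, multiplied by smooth functions of
$(\bar X,\bar\kappa)$. We have
\[
\partial^IP=\lambda^{|I|-3}\sum_l{\rm Im}
\big(\im^{|I|}a_{l,I}\exp(\im\lambda k_l\cdot x)\big),\qquad
a_{l,I}=(k_l-\im\lambda^{-1}\nabla)^Ia_l .
\]
Since $a_l$ is real, ${\rm Re}\,a_{l,I}=k_l^Ia_l+O(\delta\omega^2)$ and
${\rm Im}\,a_{l,I}=O(\delta\omega)$. Also $\im^{|I|-|J|}$ is real. Hence
$\partial^IP\,\partial^JP$ is a wave of size $\delta^2$ plus the nonoscillatory
part
\[
\frac12\sum_l{\rm Re}\big(\im^{|I|-|J|}a_{l,I}\,\overline{a_{l,J}}\big)
=\frac12\sum_l\im^{|I|-|J|}k_l^{I+J}a_l^2+O(\delta^2\omega^2),
\]
where the long bar is complex conjugation. So up to $O(\delta^2\omega^2)$ the
nonoscillatory part of ${\cal Q}(Z_1)$ can be computed for each $l$ separately,
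with $a_l,\bar X,\bar\kappa,m$ treated as constants.

In that computation $\xi$ is $\sin(\lambda k_l\cdot x)$ times a constant vector
orthogonal to $k_l$. So the double bracket vanishes, and
\[
-\eta\nabla\varphi=a_l^2\,|k_l|^2(\bar X\cdot k_l)^3\cos^2(\lambda k_l\cdot x)\,k_l .
\]
Since $\delta\le\omega^2$, we have shown that
\begin{equation} \label{main}
{\cal L}Z_1+{\cal Q}(Z_1)=\frac12\sum_la_l^2\,|k_l|^2(\bar X\cdot k_l)^3\,k_l
+W+O(\delta^2\omega^2)
\end{equation}
with a wave $W$ of size $\delta^2$.

By (\ref{nondeg}) and (\ref{moll}) there is a constant $\Lambda$ such that
$\Lambda\bar p-\delta^{-2}\bar{\cal E}=\sum_lc_lk_l$ with functions $c_l\ge1$.
Let $\chi$ be a cutoff function with $\chi=1$ on $B_{r_q}$, support in
$B_{r_{q+1}}$ and $[\chi]_j\le C_j\mu^j$. We choose
\[
a_l=\delta\,\chi\,(2c_l)^{1/2}\,|k_l|^{-1}(\bar X\cdot k_l)^{-3/2}.
\]
These are amplitudes of size $\delta$, and the first term on the right of
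(\ref{main}) becomes $\chi^2(\Lambda\delta^2\bar p-\bar{\cal E})$.

{\it Step 5: Closing the induction}

Let $Z_2$ be given by Step 3 for the wave $W$ in (\ref{main}), and let
$Z_3=(0,0,\Lambda\delta^2\chi^2)$. Then $Z=Z_1+Z_2+Z_3$ satisfies (\ref{Zsize}).
Moreover ${\cal Q}(Z)={\cal Q}(Z_1)+O(\delta^3)$ and
${\cal L}Z_3=-\Lambda\delta^2\chi^2\bar p$. Since ${\cal E}$ vanishes outside
$B_{r_q}$, the right-hand side of (\ref{expand}) equals
\[
\chi^2({\cal E}-\bar{\cal E})+O(\delta^2\omega^2)=O(\delta^2\omega^2).
\]
The new error ${\cal E}_{q+1}$ is this expression plus
$(\Psi_{q+1})_*(Y_{q+1}-Y_q)$. Together with (\ref{incr}) we obtain
\begin{align*}
[{\cal E}_{q+1}]_0&\le C\big(\delta^2\omega^2+\mu^{-\beta}\big)
=C\big(\mu^{-2\sigma(\vartheta'-\vartheta)}
+\mu^{2\vartheta(1+\sigma)-\beta}\big)\,\delta_{q+1}^2,\\
[U_{q+1}]_j&\le C\delta\lambda^j
=C\mu^{\sigma(\vartheta-j/2)}\,\delta_{q+1}\mu_{q+1}^j\qquad(1\le j\le N),\\
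\|U_{q+1}-U_q\|_{C^\alpha}&\le C\delta\lambda^\alpha
\le C\mu^{\alpha(1+\sigma)-\vartheta}.
\end{align*}
All powers of $\mu=\mu_q$ in the last expressions are negative. So for large
$\mu_0$ the assumptions (\ref{ind}) hold for all $q$, and
$\sum_q\|U_{q+1}-U_q\|_{C^\alpha}$ is as small as we wish.

Thus the triples converge in $C^{1,\alpha}\times C^{1,\alpha}\times C^\alpha$.
The limit $\Psi$ is $C^1$ close to the identity, so it is a diffeomorphism, and
it preserves $m\,dx$. Since ${\cal E}_q\to0$ and $Y_q\to Y$ uniformly, we obtain
(\ref{real}).
\end{proof}

\subsection{Different parameters with the same state}

\begin{theorem} \label{nonunique}
Let $\alpha_1,\alpha_2\ge0$ with $\alpha_1+\alpha_2<1/2$, and let
$\varepsilon>0$. Let $g\in L^2(\Omega)\cap C^\infty(\Omega)$ with
$g\not\equiv0$. Let $e_0\in C^\infty(\overline\Omega)$ be positive,
$f_0\in L^\infty_+(\Gamma_C)$ and $u_0={\cal S}(e_0,f_0)$.
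\begin{enumerate}
\item There are $e_i\in E^{\alpha_i}$, $i=1,2$, with
$\|e_i-e_0\|_{C^{\alpha_i}}<\varepsilon$ and $e_i=e_0$ near $\partial\Omega$,
such that
\[
{\cal S}(e_1,f_0)={\cal S}(e_2,f_0)=:u,
\]
while $e_1\ne e_2$ and $\nabla u\ne0$ everywhere on a nonempty open set.
\item Suppose in addition that $\partial\Omega$ is smooth near some
$x_1\in\Gamma_C$, that $g$ and $u_0$ are smooth up to the boundary there, and
that $g$, $u_0$ and $\partial_nu_0$ do not vanish at $x_1$. Then there are
$e_i\in E^{\alpha_i}$ with $\|e_i-e_0\|_{C^{\alpha_i}}<\varepsilon$ and
$f_2\in L^\infty_+(\Gamma_C)$ such that
${\cal S}(e_1,f_0)={\cal S}(e_2,f_2)$, while $f_2\ne f_0$ a.e.\ on a nonempty
open part of the slip set.
\end{enumerate}
\end{theorem}

\begin{proof}
After relabeling and raising the exponents slightly, we may assume
$0<\alpha_2\le\alpha_1$. Put $\gamma=\alpha_2$ and choose $\beta>2\alpha_1$ with
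$\beta+2\gamma<1$.

{\it Step 1: Coordinates along the flux}

The state $u_0$ is smooth in $\Omega$, and its gradient cannot vanish on an open
set where $g\ne0$. So there is $x_0\in\Omega$ with $g(x_0)\ne0$ and
$\nabla u_0(x_0)\ne0$. Since (\ref{VI}) is invariant under
$(g,u)\mapsto(-g,-u)$, we may assume $g(x_0)>0$. Near $x_0$ put $m=g$,
$\kappa_0=e_0/g$ and $X_0=\kappa_0\nabla u_0$. Then $\dv(gX_0)=-g$.

Choose smooth coordinates $(y,t)$ on a box around $x_0$ in which
$X_0=\partial_t$, and write $g\,dx=\varrho\,dy\,dt$. The equation
$\dv(gX_0)=-g$ becomes $\partial_t\varrho=-\varrho$, so
$\varrho=\exp(-t)\varrho_0(y)$. Replacing $y_1$ by a primitive of $\varrho_0$
with respect to $y_1$, we arrange that $\varrho_0=1$.

For a solution $(v,w)$ of (\ref{TE}) put $Y=\sum_iv_i\partial_{y_i}$ and
$\psi=\exp(t)\,w$. Then by (\ref{piola})
\begin{equation} \label{twodiv}
\dv\big(g\,(X_0+Y)\big)=-g,\qquad\dv\big(g\,\psi\,(X_0+Y)\big)=0 .
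\end{equation}

{\it Step 2: Proof of part 1}

Take the ball $B_R$ of Proposition \ref{realize} for $\alpha=\alpha_1$, with
closure inside the box and inside $\Omega$. Take $(v,w)$ from Proposition
\ref{transport}, and for $t\ge3/2$ replace it by $(-v(y,3-t),w(y,3-t))$. This
gives a solution of (\ref{TE}) with compact support and $w\not\equiv0$.

Equation (\ref{TE}) is invariant under translations and under the scaling
\[
(v,w)\mapsto\Big(\frac ab\,v\Big(\frac ya,\frac tb\Big),\
w\Big(\frac ya,\frac tb\Big)\Big),\qquad0<a\le b\le1 .
\]
The $C^\beta$ norm of the scaled velocity is at most $Ca^{1-\beta}/b$. Choosing
first $b$ and then $a$ small, we achieve that $Y$ and $\psi$ are supported in
$B_{R/2}$ and that $\|Y\|_{C^\beta}$ is as small as we need.

Let $\Psi,u,\kappa$ be given by Proposition \ref{realize}, and put $e_1=g\kappa$
in $B_R$. Outside $B_R$ let $(\Psi,u,e_1)=({\rm id},u_0,e_0)$. With a small $s>0$
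define
\begin{equation} \label{e2}
e_2=e_1\,(1+s\,\psi\circ\Psi^{-1}).
\end{equation}
If the tolerance in Proposition \ref{realize} and then $s$ are small enough, we
have $e_i\in E^{\alpha_i}$, $\|e_i-e_0\|_{C^{\alpha_i}}<\varepsilon$, and
$\nabla u\ne0$ in $B_R$. Also $e_1\ne e_2$ on a nonempty open subset of $B_R$.

In $B_R$ we have $(g\circ\Psi)\det D\Psi=g$. So (\ref{real}) gives
\[
e_1\nabla u=\Psi_\sharp\big(g(X_0+Y)\big),\qquad
(e_2-e_1)\nabla u=s\,\Psi_\sharp\big(g\psi(X_0+Y)\big).
\]
By (\ref{piola}) and (\ref{twodiv}) it follows that $-\dv(e_i\nabla u)=g$ in
$\Omega$ for $i=1,2$. Thus $e_i\nabla u-e_0\nabla u_0$ is a bounded divergence
free field with compact support in $\Omega$, and $u=u_0$ near $\partial\Omega$.
Hence $u$ satisfies (\ref{mult}) for both pairs $(e_i,f_0)$, with the multiplier
$\tau_0$ of $u_0$.

{\it Step 3: Proof of part 2}

We may assume $g(x_1)>0$. The field $X_0$ is transversal to $\partial\Omega$ at
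$x_1$. So the coordinates of Step 1 can be centered at $x_1$, with the boundary
given by $t=0$. Let $x_0\in\Omega$ be a point of this box with $y=0$.

We now use the solution of Proposition \ref{transport} without the reflection at
$t=3/2$, and we reverse time if necessary. After scaling and translation, $Y$ is
small and supported in $B_{R/2}$. The function $\psi$ is supported in a thin tube
that runs from $B_{R/2}$ to the boundary. It is smooth near the boundary and not
identically zero on it.

Define $\Psi,u,e_1$ as before and $e_2$ by (\ref{e2}). As in Step 2,
$u={\cal S}(e_1,f_0)$, and $(e_2-e_1)\nabla u$ is divergence free in $\Omega$.
Near the boundary this field equals $s\psi e_0\nabla u_0$, so its normal
component is $-s\psi\tau_0$. Therefore $u$ satisfies (\ref{mult}) with $e_2$ and
\[
f_2=(1+s\psi)f_0,\qquad\tau_2=(1+s\psi)\tau_0 .
\]
Near $x_1$ we have $u=u_0\ne0$ and $f_0=e_0|\partial_nu_0|>0$ on the boundary.
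So $f_2\ne f_0$ on the part of the slip set where $\psi\ne0$.
\end{proof}

\begin{example}
Let $\Omega=\{1<|x|<2\}$, $\Gamma_C=\{|x|=2\}$ and $e_0=g=1$, and let $f_0$ be a
small positive constant. The radial solution of $-\Delta u_0=1$ with $u_0=0$ on
$\Gamma_D$ and $\partial_nu_0=-f_0$ on $\Gamma_C$ is positive on $\Gamma_C$. By
(\ref{mult}) it is the state, and every point of $\Gamma_C$ satisfies the
assumptions of part 2.
\end{example}

\section{The optimization approach} \label{sec:5}

We return to output least squares. For $0<\alpha<1$ and a bound $M>1$ let
\begin{align*}
E^{\rm ad}&=\{e\in E^\alpha:\ \|e\|_{C^\alpha}\le M,\ e\ge1/M\},\\
F^{\rm ad}&=\{f\in L^\infty(\Gamma_C):\ 0\le f\le M\}.
\end{align*}
For an observation $z\in L^2(\Omega)$ we consider the problem
\[
(P_z)\qquad\mbox{minimize }\|{\cal S}(e,f)-z\|_{L^2(\Omega)}
\quad\mbox{over }(e,f)\in E^{\rm ad}\times F^{\rm ad}.
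\]
It is a version of the problem in \cite{Gwi20} in which a priori bounds replace
the penalty terms.

\begin{corollary} \label{ols}
Let $g\ne0$ a.e. Then $(P_z)$ has a solution for every $z$, and the following
holds.
\begin{enumerate}
\item Let $\alpha>1/4$. Let $(e^\dagger,f^\dagger)$ be admissible with state
$u^\dagger$, let $z_k\to u^\dagger$ in $L^2(\Omega)$, and let $(e_k,f_k)$ solve
$(P_{z_k})$. Then $e_k\to e^\dagger$ uniformly, and $f_k\to f^\dagger$ weakly$^*$
in $L^\infty$ of the slip set of $u^\dagger$.
\item Let $\alpha<1/4$ and let $g$ be smooth in $\Omega$. Then there is an exact
observation $z$ for which $(P_z)$ has two solutions with zero misfit and
different ellipticity parameters.
\end{enumerate}
\end{corollary}

\begin{proof}
The admissible set is sequentially compact for uniform convergence of $e$ and
weak$^*$ convergence of $f$. Let $(e_k,f_k)\to(e,f)$ in this sense, with states
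$u_k$ and $u$. Adding the two VIs gives
\[
\frac1M\int_\Omega|\nabla(u_k-u)|^2\le
\int_\Omega(e-e_k)\nabla u\cdot\nabla(u_k-u)+\int_{\Gamma_C}(f_k-f)(|u|-|u_k|).
\]
The $u_k$ are bounded in $V$, so their traces are precompact in $L^2(\Gamma_C)$
and the right-hand side tends to zero. Thus ${\cal S}$ is sequentially continuous
and $(P_z)$ is solvable.

In part 1, optimality gives
$\|{\cal S}(e_k,f_k)-u^\dagger\|_{L^2}\le2\|z_k-u^\dagger\|_{L^2}\to0$. So every
limit point of $(e_k,f_k)$ has the state $u^\dagger$, and Theorem \ref{unique}
applies. Part 2 is Theorem \ref{nonunique} with $e_0=1$ and any
$f_0\in F^{\rm ad}$.
\end{proof}

\section{Concluding remarks - An outlook} \label{sec:6}

We have located the H\"older threshold for identifiability from one state in
dimension $d\ge3$. Our arguments do not decide the case
$\alpha_1+\alpha_2=1/2$. There the commutator term in Proposition \ref{chain}
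need not tend to zero, while both constructions of section 4 require a strict
inequality.

Theorem \ref{unique} is qualitative. A natural next step is to find the best
stability exponent above the threshold, which would give convergence rates in
Corollary \ref{ols}.

Our proofs use that the state is scalar and that the nonsmooth term acts on the
boundary. For frictional contact in linear elasticity, the difference of two
parameters solves a system of first order. For Bingham flow, the flux depends
nonlinearly on the gradient. We do not know the threshold in either case.

\end{document}
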